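# THE LEAST DEGREE OF A MULTIPLIER THAT IMPROVES THE CAUCHY RADIUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the Cauchy radius of a monic $m\times m$ matrix polynomial of degree $n$ exceeds the largest modulus of its eigenvalues. We study the degree that a one-sided polynomial multiplier needs, in the worst case, to decrease this radius at all. For scalar polynomials with $n\ge2$ it is exactly $(n-1)^2$. For the $2$-norm it is $n\max\{m,\,n+\sqrt{2m}\}+O(n)$, and exactly $n(m-1)$ when $m\ge n+\sqrt{2m}$. For the $1$-norm and the $\infty$-norm it is of order $mn(m+n)$.

**AMS subject classification:** 30C15, 47A56, 15A60

## 1. Introduction

Let $P(z)=\sum_{j=0}^nA_jz^j$ have complex $m\times m$ coefficients, with $A_n$ nonsingular, and let $r(P)$ be the largest modulus of its eigenvalues, the zeros of $\det P$. Then $r(P)\le\rho[P]$, where the *Cauchy radius* $\rho[P]$ is the positive root of
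$$\|A_n^{-1}\|^{-1}x^n=\|A_{n-1}\|x^{n-1}+\dots+\|A_0\|,$$
or zero if the right-hand side vanishes identically. This is Cauchy's bound when $m=1$; for matrices, see [3]. All our matrix norms are induced by vector norms.

By a *multiplier* we mean a matrix polynomial $T$ with nonsingular leading coefficient. The number $\rho[TP]$ also bounds $r(P)$. Rahman and Schmeisser [13, Theorem 8.3.1] found a binomial multiplier that never makes the bound worse. Melman extended it to matrix polynomials [9], studied its optimality [11], and constructed trinomial multipliers with the same property [10].

These results guarantee a *strict* improvement in one situation: the polynomial is scalar, none of its coefficients vanishes, and its Cauchy radius is not the modulus of a zero ([13], [10, Theorem 3.1]). A multiplier of degree one or two then suffices. We ask how far this statement can be extended, allowing arbitrary multipliers.

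For monic $P$ with $r(P)<\rho[P]$, let $\delta(P)$ be the least degree of a multiplier with $\rho[TP]<\rho[P]$. For $mn>1$, the *critical degree* $\kappa(m,n)$ is the supremum of $\delta(P)$ over all such $P$ of size $m$ and degree $n$. A subscript indicates the norm.

The closest earlier results concern $n=1$. By Lemma 2.1 below, $\kappa(m,1)+1$ is the *critical exponent* of the norm: the least $q$ for which $\|A\|=\|A^q\|=1$ forces $A$ to have spectral radius one. It equals $m$ for the $2$-norm (Pták [12]) and $m^2-m+1$ for the $\infty$-norm (Mařík and Pták [8]). We know of no earlier determination of the critical degree for $n\ge2$.

Substituting $z^n$ for $z$ in the linear case suggests that $\kappa_2(m,n)=n(m-1)$. We prove this for $m\ge n+\sqrt{2m}$. For smaller $m$, we construct trinomials that no multiplier of degree less than $n^2+n\sqrt{2m}-O(n)$ can improve, and show that both leading terms are sharp.

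Section 2 treats matrix polynomials, including the $1$-norm and the $\infty$-norm. Section 3 gives the exact value for scalar polynomials.

## 2. Critical degree for matrix polynomials

For monic $P$, let $T_d$ be the polynomial part of the expansion of $z^{n+d}P(z)^{-1}$ at infinity. If $A_{n-k}$ and $A_{n-k-\ell}$ are the first nonzero coefficients after $A_n=I$, then $T_k$ is the multiplier of [13] and [9], and $T_{k+\min\{k,\ell\}}$ is the one recommended in [10]. In the scalar case, truncations of the reciprocal series also underlie Kalantari's bounds [4]. Our first theorem shows that $T_d$ alone decides whether improvement is possible.

**Theorem 2.1.** *Let $P$ be monic with $\rho[P]>0$, and let $d\ge0$. Then $\rho[T_dP]\le\rho[P]$. If equality holds, then $\rho[TP]\ge\rho[P]$ for every multiplier $T$ of degree at most $d$.*

The following notation is used throughout. Scale $z$ so that $\rho[P]=1$, and write
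$$F(w)=w^nP(1/w)=I-\sum_{a\in J}\pi_aU_aw^a,\qquad \pi_a>0,\quad\sum_{a\in J}\pi_a=1,\quad\|U_a\|=1,$$
where $J=\{a\ge1:A_{n-a}\ne0\}$. Put $k=\min J$ and $K=\max J$.

A *word* $\omega=a_1\cdots a_q$ in the letters of $J$ has *weight* $|\omega|=a_1+\dots+a_q$. We set $U_\omega=U_{a_1}\cdots U_{a_q}$ and $\pi_\omega=\pi_{a_1}\cdots\pi_{a_q}$. The set of all weights, including $0$, is denoted by $S$. Then
$$F(w)^{-1}=\sum_{j\ge0}C_jw^j,\qquad C_j=\sum_{|\omega|=j}\pi_\omega U_\omega .$$
Finally, $N(B)$ is the sum of the norms of the coefficients of a matrix polynomial $B$.

**Proof.** Multiplying $TP$ on the left by the inverse of its leading coefficient cannot increase its Cauchy radius, so we need only consider monic $T$. With $G(w)=w^{\deg T}T(1/w)$, the numbers $\rho[TP]-1$ and $N(I-GF)-1$ have the same sign.

Let $\Omega_d$ consist of the words of weight greater than $d$ whose weight becomes at most $d$ when the last letter is deleted. For $T=T_d$ we have $G=\sum_{j\le d}C_jw^j$, so that
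$$GF=I-B,\qquad B(w)=\sum_{\omega\in\Omega_d}\pi_\omega U_\omega w^{|\omega|}.\tag{1}$$
Replacing $w$ and every $U_a$ by $1$ in this identity gives $\sum_{\Omega_d}\pi_\omega=1$. Hence $N(B)\le1$, which is the first claim.

Define $R_i=w^iI$ for $d<i\le d+n$, and $R_i=\sum_a\pi_aU_aR_{i+a}$ for $i=d,d-1,\dots,0$. By induction, $N(R_i)\le1$. The linear map $\sum X_iw^i\mapsto\sum X_iR_i$, defined on matrix polynomials of degree at most $d+n$, annihilates $GF$ whenever $\deg G\le d$. It fixes $B$, so (1) yields $R_0=B$.

For any monic $T$ of degree at most $d$, write $GF=I-\sum_{i\ge1}E_iw^i$. The same map gives $B=\sum E_iR_i$, and therefore $N(B)\le\sum\|E_i\|$. If $N(B)=1$, it follows that $\rho[TP]\ge1$. ∎

Call $j\in S$ *tight* if $\|C_j\|=\sum_{|\omega|=j}\pi_\omega$. Let $\tau$ be the least element of $S$ that is not tight, with $\tau=\infty$ if there is none.

**Lemma 2.1.** *If $r(P)<\rho[P]=1$, then $\tau-K\le\delta(P)\le\tau-k$.*

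**Proof.** If $d+K<\tau$, every word in $\Omega_d$ has a tight weight. Equality in the triangle inequality passes to subsums, so $N(B)=1$, and Theorem 2.1 gives $\delta(P)>d$. If $\tau$ is finite and $d=\tau-k$, then $\Omega_d$ contains all words of weight $\tau$, so $N(B)<1$. ∎

Let $g=\gcd J$. Dividing all letters by $g$ replaces $F$ by the polynomial $\tilde F$ with $F(w)=\tilde F(w^g)$. This divides $\tau$ by $g$ and preserves the condition $r(P)<1$.

Let $c\ge0$ be the least integer such that $S/g$ contains all integers from $c$ on. We use the bounds of Schur (see [1]) and Lewin [7], which state, respectively, that
$$c\le(k/g-1)(K/g-1),\qquad\text{and}\qquad 2c\le(K/g-2)^2\ \text{ if }|J|\ge3.\tag{2}$$

We can now state the main result.

**Theorem 2.2.** *Let $mn>1$, and let $t$ be the least positive integer with $t(t+3)/2>m$, so that $\sqrt{2m}-\frac32<t\le\sqrt{2m}$.*

**(a)** *If $m\ge n+t-1$, then $\kappa_2(m,n)=n(m-1)$.*

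**(b)** *If $m\le n+t-2$, then $n(n+t-5)\le\kappa_2(m,n)\le n(n+t-2)$.*

*In particular, $\kappa_2(m,n)=n\max\{m,\,n+\sqrt{2m}\}+O(n)$, with an absolute implied constant.*

The proof requires three lemmas and an example, all for the $2$-norm and with $\rho[P]=1$. Recall that if $\|X\|\le1$ and $\|Xu\|=\|u\|$, then $X^*Xu=u$.

**Lemma 2.2.** *(i) We have $r(P)=1$ if and only if there are $e\ne0$ and $|\lambda|=1$ such that*
$$U_ae=\lambda^ae\qquad(a\in J).\tag{3}$$
*(ii) Let $j$ be tight, and put $S_j=\{s\in S:j-s\in S\}$. There are unit vectors $v_s$ $(s\in S_j)$ such that $U_av_s=v_{s+a}$ whenever $a\in J$ and $s,s+a\in S_j$. For each $a$, the matrix $U_a$ is isometric on the span of the $v_s$ with $s,s+a\in S_j$.*

**Proof.** For $|\lambda|=1$, the equation $F(1/\lambda)e=0$ expresses $e$ as a convex combination of the vectors $\lambda^{-a}U_ae$. By strict convexity it is equivalent to (3). This proves (i).

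For (ii), choose a unit vector $v$ at which $C_j$ attains its norm. By strict convexity, $U_\omega v$ is the same unit vector $u$ for all words of weight $j$. Given $s\in S_j$, fix a word $\eta$ of weight $j-s$. Every word $\omega$ of weight $s$ satisfies $U_\eta U_\omega v=u$, so $U_\omega v$ is a unit vector and equals $U_\eta^*u$. Thus $v_s=U_\omega v$ is well defined, and $U_av_s=v_{s+a}$. The last assertion follows from $U_a^*U_av_s=v_s$. ∎

**Lemma 2.3.** *If $r(P)<1$, then $\delta(P)\le g(2c+m-2)+K$.*

**Proof.** By Lemma 2.1, it suffices to show that $\tau\le g(2c+m-2)+K+k$, and for this we may take $g=1$. Put $M=m+K+k-2$, and suppose that $j=2c+M$ is tight. Lemma 2.2 supplies vectors $u_s=v_{c+s}$ for $0\le s\le M$.

Fix $0\le h\le m$. The function $\gamma(s)=\langle u_{s+h},u_s\rangle$ is defined at least for $0\le s\le K+k-2$, and every $a\in J$ is a period of it. As in the theorem of Fine and Wilf [2], it must be constant. Indeed, the period $k$ makes it a function on $\mathbb Z_k$. We have $\gamma(s+a)=\gamma(s)$ for $0\le s\le k-2$, and hence also for the remaining residue, since these differences sum to zero over $\mathbb Z_k$. Finally, $J$ generates $\mathbb Z_k$.

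Thus the Gram matrix of up to $m+1$ consecutive vectors $u_s$ does not depend on their position. Let $\mu\le m$ be the first index with $u_\mu=\sum_{i<\mu}q_iu_i$ for some scalars $q_i$. Then $u_{s+\mu}=\sum_{i<\mu}q_iu_{s+i}$ for all $0\le s\le M-\mu$.

The map $Xu_i=u_{i+1}$ $(i<\mu)$ is unitary on $H=\operatorname{span}\{u_0,\dots,u_{\mu-1}\}$, and the recurrence gives $u_s=X^su_0$ for $s\le M$. Since $\mu-1+K\le M$, we obtain $U_a=X^a$ on $H$ for every $a\in J$. An eigenvector of $X$ then satisfies (3), a contradiction. ∎

For trinomials, $c$ can be close to $n^2$, and Lemma 2.3 may lose a factor of two. The next lemma recovers it by using several tight weights together.

**Lemma 2.4.** *Let $J=\{a,b\}$ with $a<b$ coprime, and let $r(P)<1$. If $\sigma$ is a positive integer with $\sigma(\sigma+3)/2>m$ and $\sigma+b>m$, then $\delta(P)\le b(a+\sigma-1)$.*

**Proof.** Write $U=U_a$ and $V=U_b$. If the conclusion fails, Lemma 2.1 gives $\tau>ab+a+(\sigma-1)b$. Therefore
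$$j=ab+xa+yb$$
is tight whenever $x\ge1$, $y\ge0$ and $x+y=\sigma$. Fix such a pair. We shall show that

> $U$ has at least $x+1$ distinct eigenvalues of geometric multiplicity at least $y+1$. $\quad(4)$

By Lemma 2.2, the vectors $v(i,h)=v_{ia+hb}$ are defined on the union of two rectangles,
$$\{0\le i\le x+b,\ 0\le h\le y\}\ \cup\ \{0\le i\le x,\ 0\le h\le y+a\}.\tag{5}$$
Within this set, $U$ raises $i$ by one and $V$ raises $h$ by one. Moreover, $v(i+b,0)=v(i,a)$ for $i\le x$. Put $v=v(0,0)$.

*Step 1. No nonzero linear combination $e$ of the vectors $U_\omega v$ satisfies $Ue=\alpha e$ and $Ve=\beta e$ with $|\alpha|=|\beta|=1$.*

Otherwise $U^*e=\bar\alpha e$ and $V^*e=\bar\beta e$. If $e$ were orthogonal to $v$, it would be orthogonal to every $U_\omega v$, and hence to itself. So $\langle v,e\rangle\ne0$, and pairing $U^bv=V^av$ with $e$ gives $\alpha^b=\beta^a$. Since $a$ and $b$ are coprime, $(\alpha,\beta)=(\lambda^a,\lambda^b)$ for some $|\lambda|=1$. This is (3), which contradicts $r(P)<1$.

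*Step 2. The vectors $v,Uv,\dots,U^xv$ are independent, and so are $v,Vv,\dots,V^yv$.*

Suppose the first list is dependent. For some $1\le\mu\le x$, the span of the $v(i,0)$ with $i<\mu$ is then mapped isometrically into itself by $U$. It contains a vector $u\neq0$ with $Uu=\alpha u$ and $|\alpha|=1$. The relations on (5) give
$$UV^hu=V^hUu=\alpha V^hu\quad(0\le h\le a),\qquad V^au=U^bu=\alpha^bu.$$
The span of $u,Vu,\dots,V^{a-1}u$ is therefore invariant under $V$, and on it $U=\alpha I$ and $V^a=\alpha^bI$. This contradicts Step 1. The second list is handled by exchanging the roles of the two letters.

*Step 3. Construction of an invariant subspace.*

Put $y'=\max\{y-1,0\}$ and
$$H_i=\operatorname{span}\{v(i',h):i'\le i,\ h\le y'\}\qquad(0\le i\le x+b).$$
By Step 2, $\dim H_0\ge y$. Since $y+x+b>m$, we have $H_i=H_{i+1}$ for some $i<x+b$. Call this space $H$. It contains $v$, and $U$ restricts to a unitary map of $H$.

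If $y\ge1$, the vectors spanning $H_i$ show that $V$ is isometric on $H$ and that $VU=UV$ on $H$. Also, $V^hv\in H$ for $h<y$. Induction on $h$ now gives, for every polynomial $f$,
$$V^hf(U)v=f(U)V^hv\quad(h\le y),\qquad V^hf(U)v\in H\quad(h<y).\tag{6}$$
For $y=0$, (6) is trivial.

*Step 4. Proof of (4).*

Decompose $v$ into eigenvectors of $U|_H$ belonging to distinct eigenvalues. By Step 2 there are at least $x+1$ nonzero components. Let $u$ be one of them, with eigenvalue $\alpha$. It has the form $f(U)v$, so by (6) the vectors $u,Vu,\dots,V^yu$ lie in $\ker(U-\alpha I)$.

If they were dependent, then for some $1\le\mu\le y$ the span of $u,\dots,V^{\mu-1}u$ would be a $V$-invariant subspace of $H$. Since $V$ is isometric there, this would contradict Step 1. Hence (4) holds.

To finish, let $m_1\ge m_2\ge\cdots$ be the geometric multiplicities of the eigenvalues of $U$. Applying (4) for $x=1,\dots,\sigma$ gives $m_{x+1}\ge\sigma-x+1$. In particular $m_1\ge\sigma$, and so
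$$m\ge\sigma+\bigl(\sigma+(\sigma-1)+\dots+1\bigr)=\sigma(\sigma+3)/2,$$
contrary to hypothesis. ∎

The following construction nearly attains this triangular pattern of multiplicities.

**Example 1.** Let $n\ge2$, $0\le s\le n-1$ and $m>s(s+3)/2$. Put $a=n-1$ and $b=n$. Let $\alpha_0,\dots,\alpha_{b-1}$ be the $b$th roots of unity, and $\beta_0,\dots,\beta_{a-1}$ the $a$th roots of unity. The index set
$$\Delta=\{(p,q):p\ge0,\ 0\le q<s,\ p+q\le s\}$$
has $s(s+3)/2$ elements. On $\mathbb C^\Delta$, let $D$ and $E$ be diagonal, with entries $\alpha_p$ and $\beta_q$, respectively, at the index $(p,q)$. Let $f$ be a unit vector with equal entries. Define the $m\times m$ matrices
$$U_a=D\oplus(-1)\oplus0,\qquad U_b=E(I-ff^*)\oplus(-1)\oplus0,$$
omitting empty blocks, and set
$$P(z)=Iz^n-\tfrac12U_az-\tfrac12U_b.$$
Then $\rho[P]=1$. We claim that
$$r(P)<1\qquad\text{and}\qquad\delta(P)\ge(n-1)(n+s)-n.\tag{7}$$

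If (3) had a solution, it would have one in a single block. The zero block has none. Neither does the scalar block, since $\lambda^{n-1}=\lambda^n=-1$ is impossible. In the first block, $\|U_be\|=\|e\|$ forces $e\perp f$. Then $e$ is a common eigenvector of $D$ and $E$, hence a multiple of a coordinate vector, and such a vector is not orthogonal to $f$. Thus $r(P)<1$.

Next let $j\in S$ with $j<ab+sa$. If $j$ has only one representation as a nonnegative integer combination of $a$ and $b$, the scalar block shows that $j$ is tight. Otherwise $j=ab+xa+yb$ with $x,y\ge0$ and $x+y<s$. Since $x<b$ and $y<a$, the letter counts of a word of weight $j$ are $(x+b,y)$ or $(x,y+a)$.

Choose nonzero solutions of the underdetermined systems
$$\sum_{p=0}^{x+1}\xi_p\alpha_p^i=0\quad(0\le i\le x),\qquad\sum_{q=0}^{y}\eta_q\beta_q^h=0\quad(0\le h<y).$$
Let $v\in\mathbb C^\Delta$ have entries $\xi_p\eta_q$ on the rectangle $p\le x+1$, $q\le y$, which lies in $\Delta$, and zeros elsewhere. Then
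$$D^iE^hv\perp f\qquad\text{whenever } i\le x\ \text{ or }\ h<y.$$

Apply a word of weight $j$ to $v$, one letter at a time. The counts $(i,h)$ of the letters already used stay in (5), so $i\le x$ or $h<y$ whenever $U_b$ is about to be applied. By induction, $U_b$ always acts as $E$. Since $D^b=E^a=I$, every word of weight $j$ sends $v$ to $D^xE^yv$, which has the same norm as $v$. Hence $j$ is tight.

We conclude that $\tau\ge a(b+s)$, and Lemma 2.1 gives (7).

**Proof of Theorem 2.2.** We first show that $r(P)<\rho[P]=1$ implies
$$\delta(P)\le n\max\{m-1,\ n+t-2\}.\tag{8}$$
If $J=\{a,b\}$ with $a<b$ coprime, take $\sigma=\max\{t,m-b+1\}$ in Lemma 2.4. This gives $\delta(P)\le b\max\{b+t-2,\ m-1\}$, which implies (8).

In all other cases, put $M=\max\{m,n\}$ and $K'=K/g$. We claim that $2c\le(K'-1)(M-2)$.

- If $|J|=1$, both sides vanish.
- If $|J|\ge3$, this follows from the second bound in (2).
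- If $|J|=2$ and $g\ge2$, the first bound in (2) gives $2c\le(K'-1)(2K'-4)$, and $2K'\le M$.

Lemma 2.3 now yields
$$\delta(P)\le g\bigl((K'-1)(M-2)+M-2+K'\bigr)=K(M-1),$$
which again implies (8). This proves both upper bounds.

In case (a) we have $m\ge2$. Let $U$ be the nilpotent Jordan block of order $m$. Then $Iz^n-U$ has $r=0$, $\rho=1$ and $\tau=mn$, so $\delta=n(m-1)$ by Lemma 2.1.

In case (b) we have $(t-1)(t+2)/2\le m\le n+t-2$. Hence $n\ge(t^2-t+2)/2\ge t$, and $n\ge2$ because $t\le m$. Example 1 applies with $s=\max\{t-2,0\}$ and gives
$$\delta(P)\ge n(n+s-2)-s\ge n(n+t-5).\qquad∎$$

The computations in [10] use the $1$-norm and the $\infty$-norm. For these norms the critical degree is larger by a factor of order $m$.

**Theorem 2.3.** *Let $mn>1$. For both the $1$-norm and the $\infty$-norm,*
$$mn\bigl(\max\{m,n\}-1\bigr)-n\ \le\ \kappa(m,n)\ \le\ mn(5m+3n).$$

**Proof.** All estimates will follow from Lemma 2.1 and bounds on $\tau$. Transposing $P$ transposes each $C_j$, so it suffices to treat the $\infty$-norm.

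For $m\ge2$, let $U$ be the companion matrix whose rows are the coefficient vectors of $z,z^2,\dots,z^m$ modulo $2z^m+z+1$. Its norm is one. Its spectral radius is less than one, since a unimodular zero would satisfy $|z+1|=2$, and $z=1$ is not a zero. The first row of $U^{m(m-1)}$ lists the coefficients of $(-(z+1)/2)^{m-1}$, so this power, and hence each lower one, has norm one. Therefore $Iz^n-U$ has $\tau\ge n(m^2-m+1)$ and $\delta\ge mn(m-1)$.

For $n\ge2$, let $Z$ be the matrix of an $m$-cycle with one sign changed, so that $Z^m=-I$, and put
$$P(z)=Iz^n-\tfrac12(z+1)Z.$$
A unimodular eigenvalue would again have to equal $1$, and $I-Z$ is nonsingular. So $r(P)<\rho[P]=1$. If $j<mn(n-1)$, distinct representations $j=x(n-1)+yn$ have distinct values of $x+y$ modulo $m$. The corresponding matrices $Z^{x+y}$ have disjoint supports, so $j$ is tight. Thus $\delta(P)\ge mn(n-1)-n$, which completes the lower bound.

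For the upper bound, let $r(P)<\rho[P]=1$. We prove that $\tau\le mn(5m+3n)$. We may assume $g=1$, since the bound for degree $K/g$, multiplied by $g$, is at most the bound for degree $n$. Put
$$\Lambda=c+2mn,\qquad L=2m\Lambda+(m-1)n,\qquad j=L+n+c.$$
By (2), $c\le n^2$, so $j\le mn(5m+3n)$. Suppose that $j$ is tight, with the norm of $C_j$ attained in row $i_0$.

Draw an arc $i\to i'$ with label $a$ whenever $(U_a)_{ii'}\ne0$. Its *phase* is this entry divided by its modulus. The weight of a walk is the sum of its labels, and its phase is the product of the phases of its arcs. Equality in the triangle inequality for row $i_0$ has two consequences.

- For each word $a_1\cdots a_q$ of weight $j$, row $i_0$ of $|U_{a_1}|\cdots|U_{a_q}|$ sums to one, where moduli are taken entrywise.
- Walks of weight $j$ from $i_0$ to the same vertex have the same phase.

A word of weight at most $L$, followed by any letter, can be completed to weight $j$. The first consequence therefore shows that each vertex reachable from $i_0$ has row sum one in every $|U_a|$. In particular, it has outgoing arcs with all labels. Appending a common continuation then extends the second consequence to walks of any equal weight at most $L$.

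Choose a strongly connected component $\Gamma$ that is reachable from $i_0$ and that no arc leaves. It contains a cycle of weight $W\le mn$. Let $o$ be a vertex on this cycle; it is reached from $i_0$ with weight at most $(m-1)n$. Replacing each $U_a$ by $\lambda^{-a}U_a$ with $|\lambda|=1$ only rotates the eigenvalues of $P$, so we may assume that the cycle has phase one. Padding with this cycle shows that

> closed walks at $o$ whose weights are at most $2m\Lambda$ and congruent modulo $W$ have the same phase. $\quad(9)$

Let $A\subseteq\mathbb Z_W$ consist of the residues of the weights, not exceeding $\Lambda$, of closed walks at $o$. It contains $0$. Each of $c,\dots,c+W-1$ is the weight of a walk from $o$, and at least $W/m$ of these walks have a common endpoint. Appending one return path shows that $|A|\ge W/m$.

Let $H$ be the subgroup generated by $A$, let $h=2m-1$, and let $Q$ be the stabilizer in $H$ of the $h$-fold sumset $hA$. Kneser's theorem [5] states that
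$$|hA|\ge h|A+Q|-(h-1)|Q|.$$
If $Q\ne H$, then $|A+Q|\ge2|Q|$, so $|hA|\ge m|A|\ge W$. Thus $hA=H$ in every case.

Each $\eta\in H$ is therefore represented by a closed walk at $o$ of weight at most $(2m-1)\Lambda$. Let $\chi(\eta)$ be its phase. By (9), $\chi$ is well defined, and $\chi(\eta+\alpha)=\chi(\eta)\chi(\alpha)$ for $\alpha\in A$. So $\chi$ is a character of $H$, and it extends to a character of $\mathbb Z_W$. After one more rotation, all closed walks at $o$ of weight at most $\Lambda$ have phase one.

For $i\in\Gamma$, let $\theta_i$ be the phase of a fixed simple path from $i$ to $o$. Consider an arc $i\to i'$ of phase $\varepsilon$. Travel from $o$ to $i$ along a simple path, and return either directly or through this arc. Both closed walks have weight at most $(2m-1)n\le\Lambda$, so $\varepsilon\theta_{i'}=\theta_i$.

Since the row sums are one, the principal submatrix of each $U_a$ on $\Gamma$ fixes $\theta$. No arc leaves $\Gamma$, so $F(1)$ is block triangular with a singular diagonal block. This contradicts $r(P)<1$. ∎

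**Remarks.**

- By transposition, Theorems 2.2 and 2.3 also hold for right multipliers. Multiplication on both sides at once is not covered.
- The upper bounds hold for any nonsingular $A_n$. Either the constant multiplier $A_n^{-1}$ already decreases the Cauchy radius, or it leaves the radius unchanged and makes $P$ monic.
- A product of multipliers is a multiplier, so the lower bounds apply to the total degree of any one-sided recursion, such as those tested in [10].
- We have not determined the exact value in Theorem 2.2(b), nor the best constants in Theorem 2.3.

The last example shows that the strictness statement in [10, Theorem 3.1] does not extend to matrix polynomials with no vanishing coefficient, for any fixed degree of the multiplier.

**Example 2.** Let $n\ge3$, $d=\lfloor(n-1)/2\rfloor$, and
$$P(z)=Iz^n-\frac1n\sum_{a=1}^n\operatorname{diag}(u_a,u_a')\,z^{n-a}.$$
Here $u_a=1$ for $a\le d$ and $u_a=-1$ otherwise, while $u'_a=1$ for $a<n$ and $u'_n=-1$. All coefficients are nonsingular, and $\rho[P]=1$ in each of the three norms. In (3), the letter $1$ forces $\lambda=1$, which the letter $n$ excludes. Hence $r(P)<1$.

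Let $\omega\in\Omega_d$. If $|\omega|<n$, the second diagonal entry of $U_\omega$ is $1$. If $|\omega|\ge n\ge2d+1$, exactly one letter of $\omega$ exceeds $d$, so the first diagonal entry is $-1$. Thus $N(B)=1$ in (1). By Theorem 2.1, no multiplier of degree less than $n/2$ decreases the Cauchy radius.

## 3. Critical degree for scalar polynomials

When $m=1$, the letters of a word can be reordered, and this leads to an exact result.

**Theorem 3.1.** *Let $n\ge2$.*

**(1)** *If $p$ is a monic complex polynomial of degree $n$ with no zero of modulus $\rho[p]$, then $\rho[T_dp]<\rho[p]$ for $d=(n-1)^2$.*

**(2)** *The polynomial $2z^n+z+1$ has Cauchy radius one and all its zeros in $|z|<1$. No multiplier of degree less than $(n-1)^2$ decreases its Cauchy radius.*

*Consequently, $\kappa(1,n)=(n-1)^2$.*

**Proof.** For (1), normalize $\rho[p]=1$, so that the $U_a$ are unimodular numbers. If $U_\omega$ depended only on $|\omega|$, it would define a character of $S$. This would extend to $g\mathbb Z$ and then to $\mathbb Z$, giving (3). So there are words $\omega,\eta$ of equal weight $j$ with $U_\omega\ne U_\eta$. Choose them with $j$ minimal.

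No selection of letters from $\omega$, of weight strictly between $0$ and $j$, has the same weight as a selection from $\eta$. Otherwise the selections or their complements would contradict minimality. In particular, the largest letter $a$ of $\omega$ differs from the largest letter $b$ of $\eta$, and we may assume $a<b$.

We bound $j$ by a standard argument for minimal solutions of a linear Diophantine equation (see Lambert [6]). Start from $0$. When the running sum is nonpositive, add an unused letter of $\omega$; when it is positive, subtract an unused letter of $\eta$. Since the weights agree, this continues until all letters are used.

The running sums lie in $(-b,a]$, and by the preceding paragraph those at which a step begins are distinct. At most $b$ of them are nonpositive, so $\omega$ has at most $b$ letters. Hence $j\le ab$.

Move $a$ and $b$ to the ends of their words, and put
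$$d'=j-a\le a(b-1)\le(n-1)^2.$$
Both words now belong to $\Omega_{d'}$. Their values differ, so $N(B)<1$ in (1), and $\rho[T_{d'}p]<1$. By Theorem 2.1, also $\rho[T_dp]<1$.

For (2), the location of the zeros was noted in the proof of Theorem 2.3. After division by $2$, the letters are $a=n-1$ and $b=n$. Let $d<(n-1)^2$. Every word in $\Omega_d$ has weight at most $d+n\le ab$, and weight $ab$ is possible only if its last letter is $b$.

A weight below $ab$ determines the number of letters of each kind. The only word of weight $ab$ that ends in $b$ consists of $a$ copies of $b$. Thus words in $\Omega_d$ of equal weight have equal values, and $N(B)=1$. Theorem 2.1 completes the proof. ∎
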